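# Consistent Shape Maps, One Point at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Guibas proved that a semidefinite program recovers the maps among $n$ shapes with $m$ samples each, provided that every sample satisfies a spectral inequality between the model graph and the graph of its incorrect correspondences. Both the hypothesis and the algorithm involve all the samples at once.

We show that the inequality for a single sample suffices to recover that sample's correspondences exactly, with no assumption on the other samples. The algorithm evaluates the input maps only at points of its choice. Its running time is polynomial in $n$ and the inverse spectral gap, and **does not depend on $m$**, which may be infinite. The threshold is sharp: after an arbitrarily small relaxation of the inequality, $\Omega(m)$ evaluations can be necessary, with $m$ exponential in $n$. We also weaken the inequality to a hierarchy of conditions ending at the information-theoretic limit, and extend the result to partially similar shapes. The algorithm solves a sequence of zero-sum games over semidefinite relaxations.

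## 1 Introduction

Maps computed between pairs of shapes contain errors, and cycles in a shape collection provide the redundancy needed to remove them. The basic worst-case guarantee is due to Huang and Guibas [HG13, Theorem 5.1]. Let $\mathcal G$ be the graph of matched pairs, and let $\mathcal G_s^{\rm false}$ record the errors involving the $s$-th sample. Their semidefinite program (SDP) returns the ground truth if

$$\lambda_2\big(L_{\mathcal G}-2L_{\mathcal G_s^{\rm false}}\big)>0\qquad\text{for every }s=1,\dots,m. \tag{1}$$

The errors may be adversarial, and no input map has to be entirely correct. However, one badly matched sample voids the guarantee for all the others. The shapes must also be in one-to-one correspondence, and the program has an $nm\times nm$ matrix variable.

This paper removes these restrictions without losing anything in the threshold. Suppose the left side of (1) equals $\lambda>0$ for one sample. Given its position on one shape, we find its position on all shapes using $O(|\mathcal E|^2/\lambda)$ queries to the input maps and $\operatorname{poly}(n,1/\lambda)$ time, where $\mathcal E$ is the edge set of $\mathcal G$. The other samples need not have a ground truth. When (1) does hold for all samples, we recover the complete maps in time linear in $m$.

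There are two obstacles. First, maximizing agreement with the input can give the wrong answer: Section 7 gives a sample that satisfies its inequality but is mismatched by every optimal solution of the SDP of [HG13]. Second, composing maps along paths can produce exponentially many candidate positions. We handle both with a game in which two candidate solutions are compared only at the samples they share. We prove that an equilibrium either identifies the true correspondences or puts noticeable mass on a true sample that has not yet been examined.

### 1.1 Related work

Earlier guarantees fall into three groups. The first concerns random noise. It includes analyses of spectral methods [PKS13, Lin22], the MatchLift relaxation [CGH14] and projected power iterations [HL26]. These methods can tolerate a majority of outliers, because random outliers do not collude. Our results concern adversarial errors and do not subsume those guarantees.

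The second group gives deterministic conditions. Besides [HG13], it includes normalized spectral synchronization [SHSS16], cycle-edge message passing [LS22], and a recent exactness condition for an SDP over finite groups [CL26]. The extension of message passing to partial permutations [LSL22] requires the fraction of corrupted triangles at each edge to be $O(1/m)$. These results impose conditions on the whole input and operate on whole maps.

The third group concerns stable instances. For two labels, requiring a correct majority in every cut is the stability notion of Bilu and Linial [BL12]. Makarychev, Makarychev and Vijayaraghavan [MMV14] connected exact recovery in that case to semidefinite certificates for sparsest cut, and our notion of margin is in the same spirit. Block stability [LSV19] shows that a linear program agrees with a global optimum on stable parts of an instance. In our setting the global optimum itself may be wrong.

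Local clustering [ST13, ACL06, ZLM13] also explores a large graph from a seed, and approximates sets of small conductance. The set we recover exactly can have conductance close to $1/2$ in the graph of correspondences, and can be poorly connected internally. Propagation from fixed labels is used in parameterized algorithms [IYY18], at a cost exponential in the number of errors. We know of no earlier guarantee under (1) that applies to a single sample or has a cost independent of $m$.

Our equilibria are analogous to maximal lotteries [Fis84] and popular mixed matchings [KMN11]. Enlarging a restricted game step by step is familiar from double-oracle methods [MGB03]. The relaxations are standard moment relaxations [Las01], and the proof of Corollary 2 adapts an argument of Guruswami and Sinop [GS13].

## 2 Problem Statement and Overview

### 2.1 Terminology

**Shapes and maps.** The shapes $S_1,\dots,S_n$, $n\ge2$, are disjoint sets of arbitrary cardinality. Their elements are called samples. The model graph $\mathcal G$ has vertex set $[n]$ and a symmetric set $\mathcal E$ of ordered pairs as edges. Its degrees $d_i$ satisfy $\sum_i d_i=|\mathcal E|$. Each $(i,j)\in\mathcal E$ carries an input map $\phi_{ij}:S_i\to S_j$.

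**Tracks.** A track is a tuple $T=(t_1,\dots,t_n)$ with $t_i\in S_i$. We measure its errors by the weights of [HG13]:

$$w_{ij}=\begin{cases}1&\text{if }\phi_{ij}(t_i)\ne t_j,\\ 1/2&\text{if }\phi_{ij}(t_i)=t_j=\phi_{ij}(a)\text{ for some }a\ne t_i,\\ 0&\text{otherwise.}\end{cases}$$

Let $L_T$ be the Laplacian with weight $(w_{ij}+w_{ji})/2$ on the edge $\{i,j\}$. Then

$$M_T=L_{\mathcal G}-2L_T$$

is the Laplacian with signed weights $\mu_{ij}=1-w_{ij}-w_{ji}$.

**Definition 1.** A track $T$ is *dominant* if the second smallest eigenvalue $\lambda_2(M_T)$ is positive.

Since $M_T\mathbf 1=0$, dominance means that $M_T$ is positive definite on $\mathbf 1^\perp$. Condition (1) says that all $m$ ground truth tracks are dominant.

### 2.2 Input and output

We are given $\mathcal G$ and a root $p\in S_1$, and must output the true track through $p$. A *query* specifies $(i,j)\in\mathcal E$ and $a\in S_i$. It returns $\phi_{ij}(a)$ and a *collision bit*, which says whether another sample of $S_i$ has the same image. For injective maps this bit is always zero. For maps given as tables, all the bits can be computed in linear time. Samples are only stored and compared for equality, at unit cost.

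### 2.3 Paper organization

Section 3 interprets dominance as a certified majority. Section 4 presents the algorithm, and Section 5 states its guarantees. Section 6 treats partial similarity, and Section 7 proves two negative results. The longer proofs are in the appendices.

## 3 Majority and Semidefiniteness

**Votes.** The algorithm works with the following description of the input. For each $(i,j)\in\mathcal E$, every sample $a\in S_i$ casts a *vote* for a target $\psi_{ij}(a)\in S_j$, with weight $c_{ij}(a)\in\{0,\frac12,1\}$.

We obtain a vote from two queries. Set $b=\psi_{ij}(a)=\phi_{ij}(a)$, and then query $\phi_{ji}(b)$. If $\phi_{ji}(b)\ne a$, set $c_{ij}(a)=0$. Otherwise set $c_{ij}(a)$ to $1$ minus half the sum of the two collision bits.

For a track $T$ through $p$, let $\sigma_{ij}=c_{ij}(t_i)$ if $\psi_{ij}(t_i)=t_j$, and let $\sigma_{ij}=-c_{ij}(t_i)$ otherwise. Define

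$$Q_T(f)=\sum_{(i,j)\in\mathcal E}\sigma_{ij}f_i(1-f_j),\qquad f\in B:=\{1\}\times\{0,1\}^{n-1}. \tag{2}$$

This is the weight of correct votes minus the weight of incorrect votes leaving the set $\{i:f_i=1\}$.

**Relaxed distributions.** Let $Z=Z_1\times\dots\times Z_n$ be a finite product. Write $\mathcal F_r$ for the span of the functions on $Z$ that depend on at most $r$ coordinates. For $r\ge2$, let $\mathcal K_r(Z)$ be the set of linear functionals $\mathbf X$ on $\mathcal F_r$ such that

- $\mathbf X[1]=1$;
- $\mathbf X[g]\ge0$ whenever $g\ge0$ depends on at most $r$ coordinates;
- $\mathbf X[g^2]\ge0$ for all $g\in\mathcal F_{\lfloor r/2\rfloor}$.

Every probability distribution on $Z$ gives such a functional, and for $r\ge n$ there are no others. A coordinatewise map $Z\to B$ sends $\mathcal K_r(Z)$ into $\mathcal K_r(B)$, because composition with it preserves all three conditions.

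Let $z_a$ be the indicator that a tuple in $Z$ contains $a$. In particular, $z_a=0$ if $a\notin\bigcup_iZ_i$. Put $x(a)=\mathbf X[z_a]$ and $\mathbf X(a,b)=\mathbf X[z_az_b]$. At level $r=2$, the conditions on this block matrix are

$$\mathbf X\succeq0,\quad \mathbf X\ge0,\quad \mathbf X_{ii}=\operatorname{Diag}(\mathbf x_i),\quad \mathbf X_{ij}\mathbf 1=\mathbf x_i,\quad \mathbf 1^T\mathbf x_i=1.$$

These are the constraints of [HG13, Section 6] with one selected sample per shape.

**Definition 2.** Let $J\subseteq[n]$ contain $1$ and every $i$ for which $t_i$ casts a vote of positive weight. The track $T$ has *margin $\delta>0$ at level $r$ on $J$* if

$$\mathbf F[Q_T]\ge\delta\,\mathbf F[1-f_j]\qquad\text{for all }\mathbf F\in\mathcal K_r(B),\ j\in J. \tag{3}$$

When $J$ is not mentioned, it is $[n]$.

**Proposition 1.** *For votes obtained from maps, every $\mathbf F\in\mathcal K_r(B)$ satisfies $\mathbf F[Q_T]\ge\mathbf F[f^TM_Tf]$. A dominant track has margin $\lambda_2(M_T)/2$ at level 2.*

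**Proof:** We first check that $\sigma_{ij}\ge\mu_{ij}$.

Suppose $\phi_{ij}(t_i)=t_j$. If also $\phi_{ji}(t_j)=t_i$, then $\sigma_{ij}=\mu_{ij}$. Otherwise $\sigma_{ij}=0\ge\mu_{ij}$.

Suppose $\phi_{ij}(t_i)=b\ne t_j$. Then $\mu_{ij}=-w_{ji}$, so we need $c_{ij}(t_i)\le w_{ji}$. This is clear if $c_{ij}(t_i)=0$ or $w_{ji}=1$. In the remaining case $\phi_{ji}(b)=t_i=\phi_{ji}(t_j)$. This collision gives $c_{ij}(t_i)\le\frac12=w_{ji}$.

The first assertion follows because $\mathbf F[f_i(1-f_j)]\ge0$ and, on $B$,

$$f_i(1-f_j)+f_j(1-f_i)=(f_i-f_j)^2.$$

If $\lambda=\lambda_2(M_T)>0$, then $M_T\succeq\frac\lambda2(e_1-e_j)(e_1-e_j)^T$. Hence $f^TM_Tf-\frac\lambda2(f_1-f_j)^2$ is a sum of squares of linear forms. Since $(f_1-f_j)^2=1-f_j$ on $B$, this proves (3). $\square$

## 4 Game Formulation and Local Optimization

### 4.1 Formulation

**States.** The algorithm maintains a finite set $Y\ni p$ of *open* samples, whose votes it has read, and finite candidate sets $Z_i$. We call $(Y,Z)$ a *state* if:

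- $Z_1=\{p\}$;
- for $j\ne1$, the set $Z_j$ consists of samples of $S_j$ and a wildcard $*_j$;
- $Y\subseteq\bigcup_iZ_i$, and $\psi_{ij}(a)\in Z_j$ whenever $a\in Y\cap S_i$, $(i,j)\in\mathcal E$ and $j\ne1$.

A wildcard stands for the undiscovered samples of its shape and is never opened.

**Payoff.** For $\mathbf X',\mathbf X\in\mathcal K_r(Z)$, define

$$P(\mathbf X',\mathbf X)=\sum_{(i,j)\in\mathcal E}\ \sum_{a\in Y\cap S_i}c_{ij}(a)\Big(\mathbf X'(a,\psi_{ij}(a))\,x(a)-\mathbf X(a,\psi_{ij}(a))\,x'(a)\Big). \tag{4}$$

For two actual tracks, $P$ compares the weights of the votes they satisfy, counting only votes cast by open samples that lie on both. A track therefore gains nothing from its consistency in a region where it has left its opponent.

The payoff is bilinear and skew-symmetric, which gives the following result (Appendix A).

**Proposition 2.** *Let $N=\sum_i|Z_i|$, and let $1/\eta$ be a positive integer. In time $\operatorname{poly}(N^r,\log(1/\eta))$ one can compute a rational $\mathbf X\in\mathcal K_r(Z)$ with $P(\mathbf X',\mathbf X)\le\eta$ for all $\mathbf X'\in\mathcal K_r(Z)$.*

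We call such an $\mathbf X$ an *$\eta$-equilibrium*.

### 4.2 Optimization via local exploration

The algorithm has two parameters, a level $r$ and a number of rounds $R$.

1. Open $p$. At all times, let $Z$ consist of the smallest sets for which $(Y,Z)$ is a state. Every sample starts with zero *credit*.
2. Repeat $R$ times:
   - compute a $(1/R)$-equilibrium $\mathbf X$;
   - add $x(a)$ to the credit of every unopened candidate sample $a$;
   - open each sample whose credit has reached $1$.
3. Compute one more $(1/R)$-equilibrium. For each $j$, output an element of $Z_j$ maximizing $x(\cdot)$.

## 5 Analysis of the Algorithm

### 5.1 Exact recovery theorem

Our main result uses the hypothesis of [HG13] for one sample only.

**Theorem 5.1.** *Let the model graph, the shapes and the input maps be arbitrary. Suppose a track $T$ through $p$ satisfies*

$$\lambda:=\lambda_2(L_{\mathcal G}-2L_T)>0.$$

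*Then $T$ is the only dominant track through $p$. A deterministic algorithm, given $\mathcal G$ and $p$, returns $T$ using*

$$O(|\mathcal E|^2/\lambda)\ \text{queries}\qquad\text{and}\qquad\operatorname{poly}(n,1/\lambda)\ \text{time}.$$

*If the shapes are listed explicitly and have at most $m$ samples each, then $T$ can also be found in time $\operatorname{poly}(n,m)$, however small $\lambda$ is.*

We derive it from a statement that turns any margin into an algorithm. Both theorems are proved in Appendix B.

**Theorem 5.2.** *For any system of votes, the algorithm of Section 4.2 reads at most $R|\mathcal E|$ votes and runs in time $(nR)^{O(r)}$. If a track $T$ through $p$ has margin $\delta$ at level $r$ on $J$, and $R\ge6|\mathcal E|/\delta$, then the output agrees with $T$ on $J$.*

### 5.2 Derived exact recovery conditions

**Bounded error degree.** Let $\Delta_T=\max_i(L_T)_{ii}$. Since $\|L_T\|\le2\Delta_T$, Theorem 5.1 gives the following.

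**Corollary 1.** *If $\gamma=\lambda_2(L_{\mathcal G})-4\Delta_T>0$, then $T$ is recovered in time $\operatorname{poly}(n,1/\gamma)$. On the complete graph, $O(n^3/\epsilon)$ queries suffice when $\Delta_T\le(\frac14-\epsilon)n$.*

If (1) holds with smallest gap $\lambda$, we can run the algorithm from each sample of $S_1$. This recovers all ground truth maps in time $m\cdot\operatorname{poly}(n,1/\lambda)$.

**Higher eigenvalues.** Write $M_T=L^+-L^-$, where $L^\pm$ are the Laplacians with weights $\mu_{ij}^\pm=\max(\pm\mu_{ij},0)$. Assume that the edges of positive weight connect all shapes. Define

$$\alpha=\max_{\emptyset\ne U\subsetneq[n]}\frac{\mathbf 1_U^TL^-\mathbf 1_U}{\mathbf 1_U^TL^+\mathbf 1_U}.$$

Let $\beta_1\ge\dots\ge\beta_{n-1}$ be the eigenvalues of $L^-$ relative to $L^+$ on $\mathbf 1^\perp$, and put $\beta_n=0$. Set

$$\rho_k=\alpha+\beta_k(1-\alpha/\beta_1),$$

with $\rho_k=0$ if $L^-=0$. Then $\beta_1=\rho_1\ge\rho_2\ge\dots\ge\rho_n=\alpha$, and dominance is exactly the condition $\rho_1<1$.

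**Corollary 2.** *Given $k$ and $\epsilon>0$, a track through $p$ with $\rho_k\le1-2\epsilon$ is recovered using $O(|\mathcal E|^2/\epsilon)$ queries and $(n/\epsilon)^{O(k/\epsilon^2)}$ time.*

The proof is in Appendix C. Already $k=2$ covers tracks that are far from dominant. For an even cycle of correct edges with one incorrect chord joining opposite vertices, $\rho_1=n/4$ and $\rho_2=1/2$.

**Cut majority.** At the end of the hierarchy the running time is exponential, but the number of queries is still polynomial.

**Corollary 3.** *If $\mathbf 1_U^TM_T\mathbf 1_U>0$ for every $\emptyset\ne U\subsetneq[n]$, then $O(|\mathcal E|^2)$ queries determine $T$.*

**Proof:** These values are multiples of $\frac12$, and $\mathcal K_n(B)$ consists of probability distributions. By Proposition 1, $T$ has margin $\frac12$ at level $n$. Apply Theorem 5.2. $\square$

A majority in every cut is the usual limit for adversarial errors. Suppose an edge set $F$ contains at least half of some cut. Take two samples per shape, swap them on $F$, and use identity maps elsewhere. A constant track has error set $F$. Switching it on the side of the cut away from the root gives a different track with no more errors.

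## 6 Incorporating Partial Similarity

### 6.1 Formulation

Now let the input maps be partial injections with $\phi_{ji}=\phi_{ij}^{-1}$. Following a suggestion in [HG13, Section 8], we add to each shape a pseudo-sample $\bot_j$ representing absence. Its votes have weight zero. A real sample votes with weight one for its match on $S_j$, or for $\bot_j$ if it has none.

Consider a track whose real samples occupy an unknown set $V\ni1$ of at least two shapes. Let $M_V$ be the signed Laplacian of $\mathcal G[V]$ with weight $+1$ where $t_i$ is matched to $t_j$, and $-1$ on the other edges.

Let $\partial V$ be the set of shapes outside $V$ that have a neighbor in $V$. For $j\in\partial V$, put a neighbor $i\in V$ in $W_j$ if $t_i$ has a match on $S_j$, and in $U_j$ otherwise. Assume $|W_j|<|U_j|$, and pair each element of $W_j$ with a distinct element of $U_j$. Let $H$ be the multigraph on $V$ formed by these pairs, over all $j$.

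### 6.2 Exact recovery

**Corollary 4.** *Suppose $\lambda_2(M_V-L_H)\ge\lambda>0$ for some choice of the pairs. Given $p$ and $\lambda$, the set $V$ and the samples $(t_i)_{i\in V}$ are recovered in time $\operatorname{poly}(n,1/\lambda)$.*

**Proof:** For Boolean variables,

$$(f_{i'}-f_i)(1-f_j)\ge-(f_i-f_{i'})^2.$$

Apply this to each pair $(i,i')\in W_j\times U_j$ chosen above. Fix an unpaired $u_j\in U_j$, and discard the nonnegative terms of the other unpaired elements. For $\mathbf F\in\mathcal K_3(B)$ we obtain

$$\mathbf F[Q_T]\ge\mathbf F[f_V^T(M_V-L_H)f_V]+\sum_{j\in\partial V}\mathbf F[f_{u_j}(1-f_j)].$$

As in Proposition 1, the first term is at least $\frac\lambda2\mathbf F[1-f_i]$ for every $i\in V$. Also $1-f_j\le(1-f_{u_j})+f_{u_j}(1-f_j)$. Thus $T$ has margin $\min(\lambda/2,1)$ at level 3 on $J=V\cup\partial V$.

By Theorem 5.2 the output is correct on $J$. The hypothesis forces $\mathcal G[V]$ to be connected. Hence $V$ is the component of shape $1$ among the shapes whose output is a real sample. $\square$

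## 7 Limits of Recovery

### 7.1 The threshold is sharp

The constant $2$ in Theorem 5.1 cannot be reduced, even under the promise that the answer is unique.

**Theorem 7.1.** *Let $0<\epsilon\le\frac12$ and $\ell\ge3$. Put $n=(\ell+1)\lceil8/\epsilon\rceil+2$ and $m=2^\ell$. There are a model graph, a root, and a distribution of bijective input maps on shapes of size $m$ such that:*

1. *Exactly one track through the root has $\lambda_2(L_{\mathcal G}-(2-\epsilon)L_T)>0$, and this eigenvalue is at least $\epsilon^2/(3n^2)$.*
2. *Any randomized algorithm making at most $m/8$ queries finds this track with probability at most $1/3$.*

**Proof:** *Construction.* Take cliques $C_0,\dots,C_\ell$ of size $K=\lceil8/\epsilon\rceil\ge16$. Join $C_{h-1}$ to $C_h$ by two disjoint edges $e_h^0,e_h^1$. Add two shapes that form a triangle with one shape of $C_\ell$.

Every shape is a copy of $\{0,1\}^\ell$, and $\phi_{ji}=\phi_{ij}^{-1}$. The edge $e_h^1$ flips bit $h$. The edge between the two added shapes carries a permutation $\pi$, uniform among those with exactly one fixed point. Call that point $u$. All other maps are identities, and the root is the zero string on a shape of $C_0$.

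Let $T$ equal $(u_1,\dots,u_h,0,\dots,0)$ on $C_h$, and $u$ on the added shapes. Its errors consist of exactly one edge from each pair $e_h^0,e_h^1$.

*The eigenvalue.* Fix $y\in\mathbb R^n$. Let $D_h$ and $D_h'$ be the differences of $y$ across the incorrect and correct edges of the $h$-th pair. Then $D_h=D_h'+a+b$, where $a$ and $b$ are differences inside $C_{h-1}$ and $C_h$. Therefore

$$D_h^2\le(1+\epsilon)D_h'^2+2(1+1/\epsilon)(a^2+b^2).$$

A squared difference inside a clique $C$ is at most $\frac2K y^TL_Cy$. Each clique occurs for at most two values of $h$, and $8(1+1/\epsilon)/K\le1+\epsilon$. Summing over $h$ gives $L_T\preceq(1+\epsilon)(L_{\mathcal G}-L_T)$. Hence

$$L_{\mathcal G}-(2-\epsilon)L_T\succeq\frac{\epsilon^2}{2+\epsilon}L_{\mathcal G}.$$

The eigenvalue bound follows, since a connected graph has $\lambda_2(L_{\mathcal G})\ge1/n^2$.

*Uniqueness.* Any track $T'$ as in item 1 satisfies $y^TL_{T'}y<\frac23y^TL_{\mathcal G}y$ for all nonconstant $y$. This has three consequences.

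- $T'$ is constant on each clique. Otherwise one of its level sets in that clique has at least $15$ incorrect boundary edges and at most $4$ other boundary edges.
- At least one edge of each pair is correct for $T'$, because each pair is a cut. So only bit $h$ can change from $C_{h-1}$ to $C_h$.
- Every edge of the triangle is correct for $T'$. Otherwise give $y$ the values $\pm1$ at the ends of an incorrect edge and $0$ at the third vertex, and make it constant on $\bigcup_hC_h$. The ratio of the two quadratic forms is then at least $4/6$.

Thus $T'$ equals $u$ on the triangle and on $C_\ell$, and it equals zero on $C_0$. It follows that $T'=T$.

*Queries.* By averaging, it suffices to consider a deterministic algorithm with $q\le m/8$ queries. Only queries to $\pi^{\pm1}$ give information. Count its answer on $C_\ell$ as one further such query. Until $u$ is queried, symmetry under conjugation makes it uniform among the strings not yet seen in these queries or their answers. There are at least $m-2q$ such strings. The success probability is therefore at most $(q+1)/(m-2q)\le1/3$. $\square$

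### 7.2 Maximizing agreement can lose a dominant track

The program of [HG13] maximizes the total agreement $\sum_{\{i,j\}}\langle\mathbf X_{ij}^{\rm in},\mathbf X_{ij}\rangle$ when the input maps are mutually inverse permutations. Its variable $\mathbf X\succeq0$ has identity diagonal blocks and doubly stochastic off-diagonal blocks. No sharper analysis of that program could give the single-sample guarantee.

**Proposition 3.** *There is an input with $n=66$ and $m=3$ that has a dominant track $T$, but for which no optimal solution of this program, or of its binary version, satisfies $\mathbf X(t_i,t_j)=1$ for all $i,j$.*

**Proof:** Index the shapes by $(c,u)\in[3]\times[22]$, and join two shapes when they share a coordinate. Each shape has samples $1,2,3$. For $u\le13$, the map from $(c,u)$ to $(c',u)$ is the transposition $(c\ c')$. All other maps are identities. Let $T$ select sample $c$ on shape $(c,u)$.

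Let $D$ be diagonal with thirteen entries $+1$ followed by nine entries $-1$. Then $M_T=I_3\otimes L_{K_{22}}+L_{K_3}\otimes D$. Diagonalizing $L_{K_3}$ leaves one block $L_{K_{22}}$ and two blocks $22I+3D-\mathbf 1\mathbf 1^T$. The latter are positive definite because $\frac{13}{25}+\frac9{19}<1$. So $T$ is dominant.

The solution whose blocks are all identities agrees perfectly with the input inside the three large cliques. On the $22$ triangles between them, its agreement is $13\cdot3+9\cdot9=120$.

Now let a feasible $\mathbf X$ contain $T$, and fix one of these triangles. On its edge $cc'$, let $\tau_{cc'}$ be the diagonal entry of the block at the third label. Double stochasticity determines the rest of the block. Its agreement is $1+2\tau_{cc'}$ with the transposition and $\tau_{cc'}$ with the identity.

Test $\mathbf X\succeq0$ on the vector that equals $e_{c+1}-e_{c+2}$ on shape $c$ of the triangle, with indices modulo 3, and is zero elsewhere. This gives $6+2\sum(2-4\tau_{cc'})\ge0$, so $\sum\tau_{cc'}\le\frac94$. The agreement of $\mathbf X$ on all the triangles is at most

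$$13\cdot\tfrac{15}2+9\cdot\tfrac94=117.75<120.\qquad\square$$

## 8 Conclusions and Future Work

The spectral inequality of Huang and Guibas guarantees the recovery of each sample separately, at a cost independent of the resolution of the shapes. Its constant marks the boundary between polynomial and exponential query complexity.

Several questions remain. Our time bounds use the ellipsoid method, and we have not tested a practical implementation. We do not know whether the running time can be made independent of $m$ and $\lambda$ simultaneously while staying polynomial in $n$. Finally, we treat each correspondence as exactly right or wrong. Applications to continuous surfaces would benefit from a version that tolerates small geodesic errors.

## A Computing an Equilibrium

We prove Proposition 2.

**Coordinates.** Consider the monomials $\prod_{a\in A}z_a$, where $A$ consists of at most $r$ non-wildcard candidates from distinct shapes other than $S_1$. They form a basis of $\mathcal F_r$. The values of $\mathbf X$ on the nonconstant monomials identify $\mathcal K_r(Z)$ with a closed convex subset of $[0,1]^D$, where $D=N^{O(r)}$.

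This set is defined by two kinds of constraints. The indicator of each assignment to at most $r$ shapes must have nonnegative value. The moment matrix indexed by the basis of $\mathcal F_{\lfloor r/2\rfloor}$ must be positive semidefinite. Membership of a rational point is therefore decidable in polynomial time.

The uniform distribution on $Z$ satisfies all these constraints strictly. Its coordinates have bit size $\operatorname{poly}(N^r)$. Hence the set contains a ball around it of radius $2^{-\operatorname{poly}(N^r)}$.

**Existence.** Put $h(\mathbf X)=\max_{\mathbf X'\in\mathcal K_r(Z)}P(\mathbf X',\mathbf X)$. The minimax theorem gives

$$\min_{\mathbf X}h(\mathbf X)=\max_{\mathbf X'}\min_{\mathbf X}P(\mathbf X',\mathbf X)\le\max_{\mathbf X'}P(\mathbf X',\mathbf X')=0.$$

**Computation.** We use the following form of the ellipsoid method [GLS88, Theorem 4.3.13]. Suppose a convex body is given by a membership oracle and known inner and outer balls, and a convex function can be evaluated to any requested precision. In oracle time polynomial in the input size and $\log(1/\zeta)$, one can find a point within distance $\zeta$ of the body whose value exceeds the minimum over the $\zeta$-interior by at most $\zeta$.

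For a Lipschitz function, moving this point slightly toward the center of the inner ball gives an exactly feasible approximate minimizer. Additive error $\eta$ requires $\log(1/\zeta)$ only polynomial in the input size, the logarithm of the Lipschitz constant, and $\log(1/\eta)$.

Applying this to affine functions evaluates $h$ to any precision. The function $h$ is convex on $\mathbb R^D$, with Lipschitz constant polynomial in $N$. A second application gives a feasible $\mathbf X$ with $h(\mathbf X)\le\eta$. $\square$

## B Proof of Theorems 5.1 and 5.2

We first bound the error of an equilibrium by the mass it places on unopened true samples. We then show that this mass forces the exploration to finish.

### B.1 The equilibrium inequality

**Lemma 1.** *Let $T$ pass through $p$ and have margin $\delta$ at level $r$ on $J$. Let $\mathbf X\in\mathcal K_r(Z)$ be an $\eta$-equilibrium in any state $(Y,Z)$. Then for every $j\in J$,*

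$$\delta\,(1-x(t_j))\le\eta+\Gamma,\qquad\text{where}\quad\Gamma=\sum_{i\in J:\ t_i\notin Y}d_i\,x(t_i). \tag{5}$$

**Proof:** Put $f_i=z_{t_i}$, which is the zero function if $t_i\notin Z_i$. This defines a coordinatewise map $Z\to B$. By (3),

$$\delta\,(1-x(t_j))\le\mathbf X[Q_T(f)]\qquad(j\in J). \tag{6}$$

Replace each $t_i\notin Z_i$ by $*_i$, and let $\hat{\mathbf X}$ be the point mass at the resulting tuple. In $P(\hat{\mathbf X},\mathbf X)$, only terms with $a=t_i\in Y$ can be nonzero. Consider such a term for an edge $(i,j)$, and write $b=\psi_{ij}(t_i)$.

If $b=t_j$, then $t_j\in Z_j$. This holds by the definition of a state when $j\ne1$, and because $t_1=p$ when $j=1$. The term equals

$$c_{ij}(t_i)\big(x(t_i)-\mathbf X(t_i,t_j)\big)=\sigma_{ij}\mathbf X[f_i(1-f_j)].$$

If $b\ne t_j$, then $\hat{\mathbf X}(t_i,b)=0$ and $z_b\le1-f_j$. The term equals

$$-c_{ij}(t_i)\mathbf X[f_iz_b]\ \ge\ \sigma_{ij}\mathbf X[f_i(1-f_j)].$$

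Summing and using the equilibrium property gives

$$\sum_{(i,j)\in\mathcal E:\ t_i\in Y}\sigma_{ij}\mathbf X[f_i(1-f_j)]\le P(\hat{\mathbf X},\mathbf X)\le\eta.$$

Each remaining term of $\mathbf X[Q_T(f)]$ has $t_i\notin Y$. It is zero if $i\notin J$, and is at most $x(t_i)$ otherwise. Thus $\mathbf X[Q_T(f)]\le\eta+\Gamma$, and (6) completes the proof. $\square$

### B.2 Counting the rounds

**Proof of Theorem 5.2.** Each round distributes at most one unit of credit on each shape. At most $R$ samples per shape are therefore opened, and at most $R\sum_id_i=R|\mathcal E|$ votes are read. Also $|Z_j|\le1+Rd_j$ throughout. Proposition 2 gives the running time.

For correctness, note that $\eta=1/R\le\delta/4$. For $j\in J\setminus\{1\}$, applying (3) to the point mass at $\mathbf 1-e_j$ gives $\delta\le d_j$.

Suppose some $t_j$ with $j\in J$ is unopened at the start of a round. Then $j\ne1$, and $\delta x(t_j)\le d_jx(t_j)\le\Gamma$. Lemma 1 gives $\delta\le\delta/4+2\Gamma$, so

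$$\Gamma\ge3\delta/8.$$

Consider the potential

$$\Phi=\sum_{i\in J}d_i\cdot\operatorname{credit}(t_i).$$

It increases by exactly $\Gamma$ in each round. A sample receives credit only while its credit is below $1$, and receives at most $1$ at a time. Hence $\Phi<2|\mathcal E|$ always.

If some $t_j$ with $j\in J$ were still unopened after $R$ rounds, we would have $\Phi\ge3\delta R/8\ge\frac94|\mathcal E|$, a contradiction. So $\Gamma=0$ in the final game. By (5), $x(t_j)\ge\frac34$ for every $j\in J$, and step 3 outputs $t_j$. $\square$

**Proof of Theorem 5.1.** By Proposition 1 and Theorem 5.2, the algorithm with $r=2$ returns $T$ whenever $R\ge12|\mathcal E|/\lambda$. This applies to every dominant track through $p$. Since a run has only one output, that track is unique.

To avoid knowing $\lambda$, run the algorithm with $R=1,2,4,\dots$, and stop when the output is a dominant track. Dominance is tested with $|\mathcal E|$ queries and exact linear algebra. By uniqueness, the accepted track is $T$. Since $\lambda\le\|M_T\|\le2|\mathcal E|$, the last value of $R$ is $O(|\mathcal E|/\lambda)$. Each vote costs two queries, so the stated bounds follow.

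For explicitly listed shapes, take $Z_j=S_j\cup\{*_j\}$ for $j\ne1$, and open every candidate sample. The integer matrix $2M_T$ has norm at most $4n$. The product of its $n-1$ positive eigenvalues is, up to sign, a coefficient of its characteristic polynomial, so it is at least $1$. Hence $2\lambda\ge(4n)^{-(n-2)}$.

The tolerance $\eta=(4n)^{-n}$ is therefore at most $\lambda/8$. By Proposition 2, an $\eta$-equilibrium at level 2 can be computed in time $\operatorname{poly}(n,m)$. Lemma 1, with $\delta=\lambda/2$ and $\Gamma=0$, gives $x(t_j)\ge\frac34$ for all $j$. $\square$

## C Proof of Corollary 2

By Theorem 5.2, it suffices to prove that $T$ has margin $\epsilon/2$ at level $r=2\lceil k/\epsilon^2\rceil+2$. As in [GS13], we split the Gram vectors into a part controlled by cuts and a part controlled by the smaller eigenvalues.

Fix $\mathbf F\in\mathcal K_r(B)$, and choose vectors $v_i$ with $\langle v_i,v_j\rangle=\mathbf F[f_if_j]$. For a family of vectors $u=(u_i)$, write

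$$E^\pm(u)=\sum_{\{i,j\}}\mu_{ij}^\pm\|u_i-u_j\|^2.$$

We claim that

$$(1-\epsilon)E^-(v)\le\rho_kE^+(v). \tag{7}$$

This is trivial if $E^-(v)=0$, so assume otherwise.

**Selecting edges.** Let $A$ have columns $\sqrt{\mu_{ij}^-}\,(v_i-v_j)$, so that $\|A\|_F^2=E^-(v)$. We select columns one at a time, using the squared-length averaging of [FKV04]. Let $\Pi$ project onto the span of the selected columns. Put $A'=(I-\Pi)A$, with squared singular values $s_1\ge s_2\ge\cdots$, padded with zeros.

Selecting a column with residual $a\ne0$ decreases $\|A'\|_F^2$ by $\|A'^Ta\|^2/\|a\|^2$. The average decrease, with weights $\|a\|^2/\|A'\|_F^2$, is $\sum_qs_q^2/\sum_qs_q$. By Cauchy–Schwarz, this exceeds $\epsilon^2E^-(v)/k$ whenever $s_1+\dots+s_k>\epsilon E^-(v)$. So after at most $k/\epsilon^2$ selections we reach

$$s_1+\dots+s_k\le\epsilon E^-(v). \tag{8}$$

Write $v_i^\parallel=\Pi v_i$ and $v_i^\perp=v_i-v_i^\parallel$. Then $E^\pm(v)=E^\pm(v^\parallel)+E^\pm(v^\perp)$.

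**The residual part.** Let $W$ have columns $v_i^\perp$, so that $A'A'^T=WL^-W^T$. By the definition of $\beta_k$, we have $L^-\preceq\beta_kL^++C$ for some $C\succeq0$ of rank at most $k-1$. Let $\Pi'$ project onto the kernel of $WCW^T$, which has codimension at most $k-1$. Ky Fan's principle gives

$$\sum_{q\ge k}s_q\le\operatorname{Tr}(\Pi'WL^-W^T)\le\beta_kE^+(v^\perp).$$

Together with (8), this yields

$$E^-(v^\perp)\le\epsilon E^-(v)+\beta_kE^+(v^\perp). \tag{9}$$

**The projected part.** Let $I_0$ be the set of endpoints of the selected edges, so $|I_0|\le r-2$. On each set of coordinates $I_0\cup\{i,j\}$, the functional $\mathbf F$ is a genuine expectation, and these expectations agree on common coordinates. We may therefore define $g_i=\mathbb E[f_i\mid f_{I_0}]\in[0,1]$.

The vector $v_i-v_j$ and the selected columns have the same Gram matrix as the corresponding linear forms in $f$. Thus $\|v_i^\parallel-v_j^\parallel\|$ is the $L^2$ norm of the projection of $f_i-f_j$ onto a subspace of functions of $f_{I_0}$. Conditional expectation is the projection onto all such functions, so

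$$\|v_i^\parallel-v_j^\parallel\|^2\le\mathbb E(g_i-g_j)^2\le\mathbb E|g_i-g_j|\le\mathbb E|f_i-f_j|=\|v_i-v_j\|^2.$$

For each value of $f_{I_0}$, integrate the definition of $\alpha$ over the level sets of $g$. This gives $\sum\mu_{ij}^-|g_i-g_j|\le\alpha\sum\mu_{ij}^+|g_i-g_j|$. Taking expectations and using the chain above, we obtain

$$E^-(v^\parallel)\le\alpha E^+(v).$$

We also have $E^-(v^\parallel)\le\beta_1E^+(v^\parallel)$. Averaging these two bounds with weights $1-\beta_k/\beta_1$ and $\beta_k/\beta_1$ gives

$$E^-(v^\parallel)\le\alpha(1-\beta_k/\beta_1)E^+(v)+\beta_kE^+(v^\parallel).$$

Adding (9) proves (7).

**The margin.** Since $\rho_k\le1-2\epsilon\le(1-\epsilon)^2$, inequality (7) gives $E^-(v)\le(1-\epsilon)E^+(v)$. By Proposition 1,

$$\mathbf F[Q_T]\ge E^+(v)-E^-(v)\ge\epsilon E^+(v).$$

Because $r\ge3$, the squared distances $\|v_i-v_j\|^2$ satisfy the triangle inequality. Each shape $j$ is joined to shape $1$ by a path whose edges have $\mu^+\ge\frac12$. Hence

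$$E^+(v)\ge\tfrac12\|v_1-v_j\|^2=\tfrac12\mathbf F[1-f_j],$$

and $T$ has margin $\epsilon/2$. $\square$
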